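\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{On the Long-Time Behavior of Gradient Descent with Stochastic Fixed-Point Rounding: A Diffusion Limit on the Set of Minimizers}
\author{Claude}
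\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence results for gradient descent in fixed-point arithmetic end when the iterates reach a small neighborhood of the minimizers. For overparameterized problems satisfying the Polyak--{\L}ojasiewicz inequality, the minimizers form a manifold, and stochastic rounding keeps the iterates moving along it. We determine this motion. Under a generic arithmetic condition and a nondegeneracy condition, the rescaled iterates converge, as the grid spacing $u$ tends to zero, to a diffusion on the manifold whose drift includes a descent on a weighted trace of the Hessian. The rounding variance oscillates on the scale of the grid, so existing limit theorems for noisy gradient descent do not apply. We prove that it averages to a unique effective value. For hypersurfaces the limit is explicit, and it can confine the iterates to flat minimizers when white noise does not. For scale-invariant objectives the same effect removes the error floor: with a fixed grid and any fixed stepsize, the mean squared gradient at the normalized iterates is $O(u/\sqrt K)$ after $K$ steps.
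\end{abstract}

\section{Introduction}

Stochastic rounding (SR) makes it possible to train neural networks whose weights are stored in a short fixed-point format \cite{gupta}. It does so by preventing stagnation: an update below the grid spacing is still carried out occasionally. For the same reason, the gradient descent method (GD) with SR does not stop when it has fitted the data, unless it lands exactly on a stationary point.

If the minimizer is isolated, the remaining motion is a small fluctuation. An overparameterized model, however, has a continuum of minimizers, which differ in norm, in sharpness and in their predictions on new data. Along this continuum there is no restoring force, and rounding errors can accumulate until they decide which solution is returned. To judge a rounding method for training, one needs to know where they lead.

\medskip\noindent{\bf Previous work.}
Xia, Massei and Hochstenbach \cite{xia} analyze GD with fixed-point SR under the Polyak--{\L}ojasiewicz (PL) inequality. They prove linear convergence while the gradient components stay above the level of the rounding errors. They allow nonunique minimizers and assume that the iterates remain in a compact set. Other analyses of training with rounded weights \cite{li2017,lidesa,markov,eco} also give convergence up to an error floor set by the grid. For quadratics, Kim and Park \cite{kimpark} estimate the time to hit a grid minimizer. They show, for a class of rank-deficient Hessians, that the loss becomes small while the iterates are still far from that minimizer. None of these works describes the motion along the solution set.

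For other kinds of noise this motion is well understood. Blanc et al.\ \cite{blanc} found that label noise drives GD toward flat minimizers. General limit theorems, based on work of Katzenberger \cite{katz}, are due to Li, Wang and Arora \cite{lwa} and to Shalova, Schlichting and Peletier \cite{shalova}. In those theorems the normalized noise covariance is a continuous function of the position, and its values on the solution set determine the limit. The covariance of SR is of a different kind. With exact gradients and in units of the grid spacing $u$, it vanishes on the solution set and is of order one at distance $u$ from it. The noise is thus sustained by the displacement that it causes.

\medskip\noindent{\bf Contributions of the paper.}
We prove a diffusion limit for GD with SR along the minimizers of a PL function; to our knowledge it is the first. The rounding of the update is treated exactly, and the stepsize is fixed. Given an effective covariance, the form of the limit is the one to be expected from \cite{katz,lwa}. What is new is that such a covariance exists and is determined by the Hessian. The main step is a uniqueness theorem for the stationary law of the gradient, measured in units of $u$. It combines a coupling specific to SR with an estimate of Aleksandrov type, whose use for invariant measures goes back to Lawler \cite{lawler} and Papanicolaou and Varadhan \cite{pv}. We then draw consequences for the implicit bias of SR and for its error floor.

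\medskip\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_j$ for the $\ell^j$ norm, and $B^+$ for the pseudoinverse of $B$. A symmetric matrix is \emph{irreducible} if the graph of its nonzero off-diagonal entries is connected. Constants in $O(\cdot)$ may depend on the objective, the dimension, the stepsize and the law of the gradient error, but not on $u$.

\subsection{Problem setting}\label{sec:setting}

Let $f:\R^n\to\R$ be smooth, with minimum value $f^*$ and set of minimizers $M$. Near the part of $M$ under study we assume the PL inequality
\begin{equation}\label{eq:pl}
2\mu\,(f(x)-f^*)\le\|\nabla f(x)\|^2 .
\end{equation}
The iterates lie on the grid $u\Z^n$. As in \cite{xia}, there may be an error in the gradient, and the product of the gradient and the stepsize $t$ is rounded. In units of $u$, the update is
\begin{equation}\label{eq:gd}
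x^{(k+1)}=x^{(k)}-u\,\xi^{(k)},\qquad \xi^{(k)}=\SR(g^{(k)}+\zeta^{(k)}),\qquad g^{(k)}=\tfrac tu\,\nabla f(x^{(k)}),
\end{equation}
where $\SR$ rounds to $\Z^n$. We treat two models for the gradient error $\zeta^{(k)}$.

\smallskip\noindent{\bf Model A (exact gradients).} Here $\zeta^{(k)}=0$. Many iterations may change nothing, so time is measured by the number of unit changes made to the weights: iteration $k$ takes $\|\xi^{(k)}\|_1$ units of time.

\smallskip\noindent{\bf Model B (gradient errors of order $u$).} The $\zeta^{(k)}$ are independent copies of a bounded, centered random vector $\zeta$ with positive definite covariance and a law that does not depend on $u$. Every iteration takes one unit of time.

\subsection{Main theoretical contributions}

For $p\in M$, let $H=\nabla^2f(p)$, and let $P$ and $Q$ be the orthogonal projectors onto the tangent and normal spaces of $M$ at $p$. Let $\Pi$ be the nearest-point projection onto $M$. We call $p$ \emph{resonant} if its normal space contains a nonzero integer vector.

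The main result, Theorem~\ref{thm:main}, states that on the time scale $u^{-2}$ the iterates converge in law to the diffusion on $M$ with generator
\begin{equation}\label{eq:gen}
\cG\varphi(p)=\tfrac12\tr\big(D\,\nabla^2\psi(p)\big)-\tfrac12\,\nabla\psi(p)^T\,\nabla_x\tr\big(\Sigma\,\nabla^2f(x)\big)\big|_{x=p},\qquad \psi=\varphi\circ\Pi .
\end{equation}
Here $D=D(p)$ is the effective covariance of the rounding, defined in \eqref{eq:D}, and $\Sigma=\Sigma(p)$ solves
\begin{equation}\label{eq:lyap}
H\Sigma+\Sigma H-t\,H\Sigma H=QDQ,\qquad \Sigma=Q\Sigma Q .
\end{equation}
The first term of \eqref{eq:gen} describes noise of covariance $D$ projected onto $M$. The second is a descent on the weighted sharpness $\tr(\Sigma\nabla^2 f)$, with $\Sigma$ held fixed. The arithmetic hypothesis is that there are at most countably many resonant points, which holds for almost every rotation of any objective. Table~\ref{tab} lists the results.

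\begin{table}[ht]\centering
\caption{Overview of the results.}\label{tab}
\begin{tabular}{lll}\toprule
Setting & Result & Reference\\\midrule
Frozen Hessian & Unique effective covariance & Theorem~\ref{thm:unique}\\
PL objective & Diffusion limit on $M$ & Theorem~\ref{thm:main}\\
Symmetries & Drift of conserved quantities & Proposition~\ref{prop:cons}\\
Least squares & Brownian limit, unbounded iterates & Corollary~\ref{cor:ls}\\
One equation & Closed form of the limit & Proposition~\ref{prop:one}\\
Scale invariance & No error floor on a fixed grid & Theorem~\ref{thm:scale}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section~\ref{sec:round} collects properties of SR. Section~\ref{sec:gd} states the assumptions and separates the slow and fast parts of the iteration. Section~\ref{sec:conv} proves the limit theorem. Section~\ref{sec:comp} compares the limit with exact arithmetic and with white noise, Section~\ref{sec:scale} treats scale-invariant objectives, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendix~\ref{app}.

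\section{The rounding scheme}\label{sec:round}

\subsection{Stochastic rounding}

For $g\in\R^n$ let $\SR(g)=\lfloor g+W\rfloor$ componentwise, with $W$ uniform on $[0,1)^n$ and drawn afresh at each use. The $i$th component has mean $g_i$ and variance $v(g_i)$, where
\[
v(s)=(s-\lfloor s\rfloor)(1-s+\lfloor s\rfloor)\le|s| .
\]
It never has the sign opposite to $g_i$, so $\E\|\SR(g)\|_1=\|g\|_1$. In both models $\SR(g+\zeta)$ has mean $g$ and covariance
\[
C(g)=\mathrm{Cov}(\zeta)+\diag\big(\E\,v(g_i+\zeta_i)\big),
\]
and it lies within distance $b:=\sqrt n+\operatorname{ess\,sup}\|\zeta\|$ of $g$.

\subsection{Normalizing the time per step}\label{sec:norm}

Let $q(g)$ be the expected duration of an iteration: $q(g)=\|g\|_1$ in Model~A and $q(g)=1$ in Model~B. Define a probability distribution on $\Z^n$ by
\[
\kappa(g,z)=\Pr(\SR(g+\zeta)=z)/q(g)\qquad(z\ne0),
\]
with the remaining mass at $z=0$. In Model~A this is possible for $g\neq0$, because $\Pr(\SR(g)\neq0)\le\|g\|_1$. The \emph{normalized iteration} is \eqref{eq:gd} with $\xi^{(k)}$ drawn from $\kappa(g^{(k)},\cdot)$. It differs from \eqref{eq:gd} only in the number of steps that leave the iterate unchanged, and in Model~B it does not differ at all. Each of its steps has expected duration one, and
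\begin{equation}\label{eq:mom}
\sum_z\kappa(g,z)\,z=\frac g{q(g)},\qquad \sum_z\kappa(g,z)\,zz^T=\frac{gg^T+C(g)}{q(g)} .
\end{equation}

In Model~A these quantities are discontinuous at $g=0$. We therefore use \emph{states} $\omega=(g,\theta)$ with $\|\theta\|_1=1$ and $g=\|g\|_1\theta$. For $g\ne0$ the state is determined by $g$. As $g\to0$ with direction tending to $\theta$, the law $\kappa$ in Model~A tends to the law that gives mass $|\theta_i|$ to $\sign(\theta_i)e_i$. Moreover $g/q\to\theta$, $C/q\to\diag(|\theta_i|)$ and $gg^T/q\to0$. Hence in both models $\kappa$, $g/q$, $C/q$ and $gg^T/q$ are continuous functions of $\omega$, and we regard them as such.

\section{Gradient descent near the set of minimizers}\label{sec:gd}

\subsection{General assumptions}

We use the following result \cite{rb}. If a smooth $f$ satisfies \eqref{eq:pl} near a minimizer, then $M$ is a smooth submanifold there, its tangent space is the kernel of the Hessian, and the nonzero eigenvalues of the Hessian are at least $\mu$.

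\begin{framed}
\begin{assumption}\label{ass}\
\begin{enumerate}
\item $U$ is a bounded, connected, relatively open subset of $M$, and \eqref{eq:pl} holds in a neighborhood of $\overline U$ in $\R^n$. The dimension $d$ of $U$ satisfies $0<d<n$, and the boundary $\partial U$ in $M$ is smooth or empty.
\item The stepsize is fixed, and $t\,\|\nabla^2f\|\le1$ on $\overline U$.
\item As $u\to0$, the starting points converge to a point from which exact GD converges to some $p_0\in U$.
\item There is no overflow.
\item In Model~A only: $\nabla^2f$ is irreducible on $\overline U$, and $U$ contains no grid point for the values of $u$ considered.
\end{enumerate}
\end{assumption}
\end{framed}

The last condition rules out two ways in which exact gradients can switch the noise off: a group of weights may be decoupled from the others, or GD may land on a minimizer and stop.

Let $\cR$ be the set of resonant points of $\overline U$. It consists of the critical points on $M$ of the functions $x\mapsto z^Tx$, $z\in\Z^n\setminus\{0\}$. By Sard's theorem, almost every linear function has only isolated critical points on $M$. So $\cR$ is countable after almost every rotation of $f$.

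\subsection{Slow and fast variables}

Near $M$ we write
\[
x^{(k)}=p^{(k)}+u\,r^{(k)},\qquad p^{(k)}=\Pi(x^{(k)}),\qquad B(p)=t\,\nabla^2f(p).
\]
Put $k_u=\lceil(\log u)^2\rceil$ and $R_0=3b/(t\mu)$. The first lemma disposes of the initial phase of linear convergence.

\begin{lemma}\label{lem:tube}
Under Assumption~\ref{ass}, $x^{(k_u)}\to p_0$ as $u\to0$, uniformly over the outcomes of the rounding. For small $u$, we have $\|r^{(k)}\|\le R_0$ from $k=k_u$ up to and including the first later index with $p^{(k)}\notin U$. This remains true if the normalized iteration is used after step $k_u$.
\end{lemma}

After step $k_u$, the point $p^{(k)}$ moves by $O(u)$ per step, while the state $\omega^{(k)}=(g^{(k)},\theta^{(k)})$ changes by amounts of order one. (If $g^{(k)}=0$ in Model~B, take any normal direction for $\theta^{(k)}$.) For a smooth function $\chi$ on $\R^n$, a smooth function $\varphi$ on $M$ and $\psi=\varphi\circ\Pi$, define
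\begin{align*}
\cL_B\chi(\omega)&=\sum_z\kappa(\omega,z)\,\big(\chi(g-Bz)-\chi(g)\big),\\
\cA\varphi(p,\omega)&=\frac{\tr\big(C(g)\nabla^2\psi(p)\big)-t\,\nabla^3f(p)\big[\nabla\psi(p),B(p)^+g,B(p)^+g\big]}{2\,q(g)} .
\end{align*}
Both are jointly continuous in their arguments, since $B(p)$ has constant rank.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{ass}, run the normalized iteration from step $k_u$, and let $\E_k$ denote the expectation given the first $k$ steps. Until $p^{(k)}$ leaves $U$, we have $\|P(p^{(k)})\,\theta^{(k)}\|=O(u)$ and
\begin{align}
\E_k\,\chi(g^{(k+1)})-\chi(g^{(k)})&=\cL_{B(p^{(k)})}\chi(\omega^{(k)})+O(u),\label{eq:fast}\\
\E_k\,\varphi(p^{(k+1)})-\varphi(p^{(k)})&=u^2\,\cA\varphi(p^{(k)},\omega^{(k)})+O(u^3).\label{eq:slow}
\end{align}
\end{lemma}

\section{Convergence analysis}\label{sec:conv}

By \eqref{eq:slow}, the motion along $M$ depends on time averages of the fast state. We first study these averages with the Hessian frozen.

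\subsection{The iteration with a frozen Hessian}

Fix a symmetric matrix $B=tH$ with eigenvalues in $\{0\}\cup[t\mu,1]$. Let $T$ be its kernel, of dimension $0<d<n$, and $N$ its range, with projectors $P$ and $Q$. In Model~A we assume that $B$ is irreducible. A \emph{frozen chain} is a Markov chain
\begin{equation}\label{eq:frozen}
g_{k+1}=g_k-B\,\xi_k,\qquad \xi_k\sim\kappa(\omega_k,\cdot),\qquad g_k\in N,
\end{equation}
where, whenever $g_k=0$, the direction $\theta_k\in N$ is drawn from some fixed distribution.

Every step is zero or satisfies $\|\xi_k-g_k\|\le b$. In the second case
\[
\|B^+g_{k+1}\|=\|(I-B)B^+g_k-Q(\xi_k-g_k)\|\le(1-t\mu)\,\|B^+g_k\|+b .
\]
So the chain never leaves the ellipsoid $\mathcal E_R=\{g\in N:\|B^+g\|\le R\}$ if $R\ge b/(t\mu)$.

\begin{definition}
An \emph{equilibrium} of $B$ is a compactly supported probability measure $\nu$ on the states with $\theta\in N$ such that $\int\cL_B\chi\,d\nu=0$ for every smooth $\chi$.
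\end{definition}

By continuity of $\cL_B\chi$, any limit point of the time-averaged laws of a frozen chain is an equilibrium, so equilibria exist. Conversely, an equilibrium $\nu$ is stationary for a frozen chain: at $g=0$, draw $\theta$ from $\nu$ conditioned on $\{g=0\}$, or arbitrarily if this event is null. We set
\begin{equation}\label{eq:D}
D(\nu)=\int\frac{C(g)}{q(g)}\,d\nu,\qquad \Sigma(\nu)=t\int\frac{(B^+g)(B^+g)^T}{q(g)}\,d\nu .
\end{equation}
In Model~A the matrix $D(\nu)$ is diagonal. For $\chi(g)=rr^T$ with $r=B^+g$, the moments \eqref{eq:mom} give $\cL_B\chi=(-gr^T-rg^T+gg^T+QCQ)/q$. Integrating with $g=tHr$ shows that $D(\nu)$ and $\Sigma(\nu)$ satisfy \eqref{eq:lyap}. That equation determines $\Sigma$, because $\lambda+\lambda'-t\lambda\lambda'>0$ for $\lambda,\lambda'\in(0,1/t]$. We also note that
\begin{equation}\label{eq:gg}
\int\frac{gg^T}{q(g)}\,d\nu=t\,H\Sigma H .
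\end{equation}

Uniqueness of the equilibrium is delicate. The chain \eqref{eq:frozen} stays in the countable set $g_0+B\Z^n$, so it has uncountably many disjoint invariant sets, and chains started in different ones never meet. Our argument uses the tangential displacement $P\sum_k\xi_k$, which is a martingale by \eqref{eq:mom}. The next three lemmas show that it spreads in all directions, that it therefore spends little time in sparse sets, and that null sets of gradients correspond to sparse sets of positions.

\begin{lemma}\label{lem:ell}
For every $R\ge b/(t\mu)$ there are an integer $K$ and $c>0$ such that every frozen chain started in $\mathcal E_R$ satisfies $\sum_{k<K}\E\,[(C/q)(\omega_k)]\succeq cI$. In particular, $D(\nu)$ is positive definite for every equilibrium.
\end{lemma}

The following is a discrete form of the Aleksandrov--Krylov estimate; compare \cite{lawler,kt}.

\begin{lemma}\label{lem:abp}
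Let $(Y_j)$ be a martingale in $\R^d$ with $Y_0=0$. Suppose that for all $j$ and $w\in\R^d$, the conditional expectation of $|w^T(Y_{j+1}-Y_j)|$ given the past is at least $c\|w\|$. Then, for every finite $S\subset\R^d$,
\[
\sum_{j<J}\Pr(Y_j\in S)\le\frac{2\sqrt d}c\,|S|^{1/d}\,\E\|Y_J\| .
\]
\end{lemma}

\begin{lemma}\label{lem:weyl}
Suppose that $N\cap\Z^n=\{0\}$, and let $A\subset N$ be compact and of Lebesgue measure zero in $N$. Then the number of $z\in\Z^n$ with $\|Pz\|\le R$ and $Qz\in A$ is $o(R^d)$ as $R\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:unique}
If $N\cap\Z^n=\{0\}$, then $B$ has exactly one equilibrium. Under it, $g$ has a density on $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: every equilibrium has a density.} Let $\nu$ be an equilibrium, and run the associated stationary frozen chain. Take $K$ from Lemma~\ref{lem:ell} for an ellipsoid that carries $\nu$, and put $Y_j=P\sum_{k<jK}\xi_k$. Given $g_0$, this is a martingale in $T$ with bounded increments. For $w\in T$, \eqref{eq:mom} gives $\E[(w^T\xi_k)^2\mid\omega_k]=w^T(C/q)(\omega_k)\,w$. By Lemma~\ref{lem:ell}, the conditional second moment of $w^T(Y_{j+1}-Y_j)$ is therefore at least $c\|w\|^2$. Since the increments are bounded, the hypothesis of Lemma~\ref{lem:abp} holds with a smaller constant.

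Let $A\subset N$ be a compact null set, and let
\[
S_R=\{Pz:\ z\in\Z^n,\ \|Pz\|\le R,\ g_0-Bz\in A\}.
\]
Lemma~\ref{lem:weyl}, applied to $B^+(g_0-A)$, gives $|S_R|=o(R^d)$ for each $g_0$. If $g_{jK}\in A$, then $Y_j\in S_R$ or $\|Y_j\|>R$. Take $R=\rho\sqrt J$ with $\rho$ fixed. Since $\E\|Y_j\|^2=O(j)$, Lemma~\ref{lem:abp} and Chebyshev's inequality yield
\[
\frac1J\sum_{j<J}\Pr(g_{jK}\in A\mid g_0)\le O\Big(\frac{|S_R|^{1/d}}{\sqrt J}\Big)+O(\rho^{-2}).
\]
The first term on the right tends to zero as $J\to\infty$. The left side is at most one and has mean $\nu(g\in A)$. By Fatou's lemma, $\nu(g\in A)=O(\rho^{-2})$ for every $\rho$, so $\nu(g\in A)=0$. By inner regularity, $g$ has a density.

\emph{Step 2: uniqueness.} By Step~1, equilibria give no mass to $g=0$. They are thus absolutely continuous measures on $N$ that are stationary for one and the same chain. Suppose two of them differ. The positive and negative parts of their difference are again stationary. The sets $E_1,E_2$ on which these parts have positive density are disjoint and have positive measure. By stationarity, for almost every $g\in E_i$,
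\begin{equation}\label{eq:closed}
\Pr(\SR(g+\zeta)=z)>0\quad\Longrightarrow\quad g-Bz\in E_i .
\end{equation}
Remove from $E_1$ and $E_2$ all translates of the exceptional null sets by $B\Z^n$. Then \eqref{eq:closed} holds for every $g\in E_i$.

The group $B\Z^n$ is dense in $N$. Otherwise some nonzero $w\in N$ would satisfy $w^TBz\in\Z$ for all $z\in\Z^n$, and $Bw$ would be a nonzero integer vector in $N$. By Steinhaus's theorem, $E_1-E_2$ contains a nonempty open set. Hence there are $g\in E_1$, $g'\in E_2$ and $y\in\Z^n$ with $g-g'=By$. Choose such a triple with $\|y\|$ minimal. As $E_1\cap E_2=\emptyset$, we have $By\ne0$, and so $\|(I-B)y\|<\|y\|$.

Now round both points with the same random numbers:
\[
\xi=\lfloor g+\zeta+W\rfloor,\qquad \xi'=\lfloor g'+\zeta+W\rfloor .
\]
The fractional part of $g'+\zeta+W$ is uniform on $[0,1)^n$. Therefore $\xi-\xi'$ has the law of $\SR(By)$, and $y'=y-\xi+\xi'$ has the law of $\SR((I-B)y)$. With positive probability every component is rounded toward zero, so some pair $(\xi,\xi')$ of positive probability gives $\|y'\|\le\|(I-B)y\|<\|y\|$. By \eqref{eq:closed}, the points $g-B\xi$ and $g'-B\xi'$ lie in $E_1$ and $E_2$. Their difference is $By'$, which contradicts minimality.
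\end{proof}

For $p\in\overline U\setminus\cR$, let $D(p)$ and $\Sigma(p)$ be the matrices \eqref{eq:D} for the unique equilibrium of $B(p)$. On $\cR$ put $D=I$ and define $\Sigma$ by \eqref{eq:lyap}; this choice will not matter. The operator \eqref{eq:gen} is now defined.

Consider the pairs $(p,\nu)$ where $p\in\overline U$ and $\nu$ is an equilibrium of $B(p)$ carried by $\{\|g\|\le2R_0\}$. They form a compact set in the weak topology, every $p$ occurs, and $D(\nu)$ is continuous on this set. By Lemma~\ref{lem:ell} there is $c_0>0$ such that
\begin{equation}\label{eq:unif}
c_0I\preceq D(\nu)\preceq c_0^{-1}I\qquad\text{for all these pairs, resonant or not.}
\end{equation}
Compactness and Theorem~\ref{thm:unique} also show that the restriction of $D$ to $\overline U\setminus\cR$ is continuous.

\subsection{The diffusion limit}

For $k\ge k_u$ let $\ell_k$ be the time elapsed between steps $k_u$ and $k$, measured as in Section~\ref{sec:setting}. Define
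\[
X_u(s)=x^{(k)},\qquad\text{where $k\ge k_u$ is the first index with $\ell_k>s/u^2$ or $p^{(k)}\notin U$.}
\]
A continuous process $X$ in $\overline U$ \emph{solves the martingale problem for} $\cG$ if it is stopped at the time $\tau_U$ when it reaches $\partial U$, and $\varphi(X_s)-\int_0^{s\wedge\tau_U}\cG\varphi(X_{s'})\,ds'$ is a martingale for every smooth $\varphi$.

We use Krylov's estimate \cite[Ch.~2]{krylovbook} in the following form: an It\^o process with bounded drift and a bounded, uniformly positive definite diffusion matrix spends zero time in any Lebesgue null set. We also need uniqueness in law. The set $\cR$ may be dense, and for general measurable coefficients uniqueness can fail \cite{nadir}. The next lemma rests on the removability of isolated singular points, an idea due to \cite{cef,krylov92}.

\begin{lemma}\label{lem:mp}
Let $\cG$ be a uniformly elliptic diffusion operator on $U$ with bounded measurable coefficients. Suppose that its second-order coefficients are continuous when restricted to the complement of a countable set. Then, for each starting point, the martingale problem for $\cG$ has at most one solution in law.
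\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, in Model~A or Model~B.
\begin{enumerate}
\item[(i)] If $\cR$ has measure zero in $M$, then the processes $X_u$ are tight in the Skorokhod space as $u\to0$. Every limit starts at $p_0$ and solves the martingale problem for the operator \eqref{eq:gen}.
\item[(ii)] If $\cR$ is countable, this solution is unique in law, and $X_u$ converges to it in law.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the occupation measure method of Kurtz \cite{kurtz}. Steps that change nothing take no time in Model~A, so the law of $X_u$ is unchanged if the normalized iteration is used after step $k_u$. We use it, and renumber so that $k_u=0$. Let $K_u$ be the first index with $p^{(k)}\notin U$.

\emph{Step 1: tightness.} Put $\widehat X_u(s)=p^{(\lfloor s/u^2\rfloor\wedge K_u)}$. Its steps are $O(u)$, and by \eqref{eq:slow} their conditional means are $O(u^2)$. Burkholder's inequality for fourth moments and Kolmogorov's criterion show that $\widehat X_u$ is tight, with continuous limits. These start at $p_0$ by Lemma~\ref{lem:tube}. Up to $K_u$, the process $\ell_k-k$ is a martingale with bounded increments. By Doob's inequality, $u^2|\ell_k-k|\to0$ in probability, uniformly for bounded $u^2k$. Since also $\|x^{(k)}-p^{(k)}\|\le R_0u$, the processes $X_u$ and $\widehat X_u$ have the same limits.

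Let $\tau_u=u^2K_u\in[0,\infty]$ and
\[
\Gamma_u=u^2\sum_{k<K_u}\delta_{(u^2k,\;p^{(k)},\;\omega^{(k)})}.
\]
For small $u$ all the states satisfy $\|g^{(k)}\|\le2R_0$. So along a subsequence $(\widehat X_u,\tau_u,\Gamma_u)$ converges in law to some $(X,\tau,\Gamma)$, with the measures converging weakly on bounded time intervals. The limit disintegrates as
\[
\Gamma=\mathbf 1_{\{s<\tau\}}\,ds\;\delta_{X_s}(dp)\;\nu_s(d\omega).
\]

\emph{Step 2: the fast variable is in equilibrium.} By Lemma~\ref{lem:exp}, $\nu_s$ is carried by states whose direction is normal to $M$ at $X_s$, for almost every $s<\tau$. Let $a$ be a smooth function of time with compact support, and let $\chi$ be smooth. Summation by parts gives
\[
u^2\sum_{k<K_u}a(u^2k)\,\big(\chi(g^{(k+1)})-\chi(g^{(k)})\big)=O(u^2).
\]
Replacing each difference by its conditional expectation changes the left side by a sum of martingale differences, of $L^2$ norm $O(u)$. By \eqref{eq:fast} and continuity, $\int a(s)\,\cL_{B(p)}\chi(\omega)\,d\Gamma=0$ almost surely. Using countable dense families of $a$ and $\chi$, we conclude that almost surely $\nu_s$ is an equilibrium of $B(X_s)$ for almost every $s<\tau$.

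\emph{Step 3: the slow variable.} By \eqref{eq:slow}, the process $\varphi(\widehat X_u(s))-\int_{\{s'\le s\}}\cA\varphi\,d\Gamma_u$ is a martingale up to an error $O(u)$ on bounded time intervals, where it is also uniformly bounded. Passing to the limit,
\[
\varphi(X_s)-\int_0^{s\wedge\tau}\!\!\int\cA\varphi(X_{s'},\omega)\,\nu_{s'}(d\omega)\,ds'
\]
is a martingale for the filtration generated by $X$ and $\Gamma$. By \eqref{eq:D}, the inner integral is the expression \eqref{eq:gen} with $D(\nu_{s'})$ and $\Sigma(\nu_{s'})$ in place of $D$ and $\Sigma$. Thus, before $\tau$, the process $X$ is an It\^o process on $M$ with bounded drift and diffusion matrix $PD(\nu_s)P$. By \eqref{eq:unif}, this matrix is uniformly positive definite on the tangent space. Krylov's estimate, applied in finitely many charts, shows that $X_s\notin\cR$ for almost every $s<\tau$. At these times Theorem~\ref{thm:unique} identifies $\nu_s$, and the inner integral equals $\cG\varphi(X_s)$.

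\emph{Step 4: the stopping time.} The process $X$ stays in $\overline U$ and is constant after $\tau$. If $\tau<\infty$ then $X_\tau\notin U$, so $\tau_U\le\tau$. Near $\partial U$ and before $\tau$, the signed distance from $X$ to $\partial U$ has bounded drift and a variance rate bounded below. Such a process takes both signs immediately after reaching zero. Since $X$ cannot leave $\overline U$, we get $\tau=\tau_U$. This proves (i).

If $\cR$ is countable, Lemma~\ref{lem:mp} applies by \eqref{eq:unif} and the continuity of $D$ on $\overline U\setminus\cR$. All limits then have the same law, which proves (ii).
\end{proof}

\section{Comparison with exact arithmetic and with white noise}\label{sec:comp}

\subsection{Conservation laws}

Symmetries of a network give quantities that gradient flow conserves, and these tie the solution to the initialization. Minibatch noise is known to change such quantities \cite{kunin,ziyin}. For SR the rate of change is as follows.

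\begin{proposition}\label{prop:cons}
Let $\chi$ be a smooth function on $\R^n$ with $\nabla\chi^T\nabla f\equiv0$. Then its restriction to $M$ satisfies
\[
\cG\chi=\tfrac12\tr\big((D+t\,H\Sigma H)\,\nabla^2\chi\big).
\]
\end{proposition}

\begin{proof}
Differentiating $\nabla\chi^T\nabla f=0$ once and twice at $p\in M$ gives $H\nabla\chi=0$ and $\nabla^3f[\nabla\chi,r,r]=-2\,r^T\nabla^2\chi\,Hr$ for all $r$. Let $\psi=\chi\circ\Pi$. By the first identity, $\chi-\psi$ vanishes on $M$ together with its gradient, so its Hessian $F$ satisfies $F=QFQ$. Since $\psi$ is constant in the normal directions, $F=Q\,\nabla^2\chi\,Q$. The second identity and \eqref{eq:gen} now give
\[
\cG\chi=\tfrac12\tr(D\nabla^2\chi)-\tfrac12\tr(DF)+\tr(FH\Sigma).
\]
By \eqref{eq:lyap}, the last two terms add up to $\frac t2\tr(FH\Sigma H)=\frac t2\tr(\nabla^2\chi\,H\Sigma H)$.
\end{proof}

By \eqref{eq:mom} and \eqref{eq:gg}, $D+tH\Sigma H$ is the equilibrium value of $\E\,\xi\xi^T$. Suppose that $f$ is unchanged when the incoming weights $x_{\rm in}$ of a unit are multiplied by a positive number and its outgoing weights $x_{\rm out}$ are divided by it. Then the imbalance $\|x_{\rm in}\|^2-\|x_{\rm out}\|^2$ has drift $\E\|\xi_{\rm in}\|^2-\E\|\xi_{\rm out}\|^2$. When no update exceeds one unit, this drift vanishes exactly when the two groups receive equally many updates on average.

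\subsection{Underdetermined least squares}

\begin{corollary}\label{cor:ls}
Let $f(x)=\frac12\|Ax-y\|^2$ with $0<\operatorname{rank}A<n$ and $t\|A\|^2\le1$. In Model~A, assume that $A^TA$ is irreducible and that no grid point is a minimizer.
\begin{enumerate}
\item[(i)] For every fixed $u$, the iterates are almost surely unbounded.
\item[(ii)] Suppose that the row space of $A$ contains no nonzero integer vector and that the starting points converge as $u\to0$. Then $X_u$, defined without stopping, converges in law to a Brownian motion on $M$ with constant covariance $PDP$, which is positive definite on $\ker A$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a quadratic, the scaled gradient of the normalized iteration is exactly a frozen chain. By Lemma~\ref{lem:ell}, $Px^{(jK)}/u$ is a martingale with bounded increments whose conditional variances are bounded below. By optional stopping it leaves every ball in finite expected time, which gives (i). In (ii), $\cR$ is empty, $D$ is constant, $\Pi$ is affine and $\nabla^3f=0$. Apply Theorem~\ref{thm:main} to balls $U$ of increasing radius.
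\end{proof}

The conditions on $A$ hold for almost every matrix with fewer rows than columns. Exact GD started at zero returns the solution of minimum norm. With SR this selection is temporary, although the loss stays within $O(u^2)$ of $f^*$. Part~(i) also shows that the boundedness of the iterates assumed in \cite{xia} cannot hold for all time on these problems.

\subsection{A single equation}

When $M$ is a hypersurface, the limit can be computed without knowing the density of the equilibrium.

\begin{proposition}\label{prop:one}
In Model~A, let $f=\frac12h^2$ with $f^*=0$. Let $p$ be a nonresonant minimizer at which $a=\nabla h(p)$ has no zero component and $t\,\|a\|_1\|a\|_\infty\le1$. Then
\[
D=\frac{\diag(|a_i|-\lambda a_i^2)}{\|a\|_1},\qquad \lambda=\frac{t\,\|a\|_3^3}{2\|a\|^2-t\,\|a\|^4+t\,\|a\|_4^4},
\]
and, with $\psi=\varphi\circ\Pi$,
\[
\cG\varphi=\frac1{2\|a\|_1}\Big(\sum_i(|a_i|-\lambda a_i^2)\,\partial_i^2\psi-\frac\lambda t\,\nabla\psi^T\,\nabla\log\|\nabla h\|^2\Big).
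\]
\end{proposition}

\begin{proof}
Here $H=aa^T$. With $g=\gamma a$, a step $z$ changes $\gamma$ to $\gamma-t\,a^Tz$. If $0<|\gamma|\le t\|a\|_1$, then $\|g\|_\infty\le1$ and $z_i\in\{0,\sign(g_i)\}$. So $a^Tz$ is zero or has the sign of $\gamma$, and $|a^Tz|\le\|a\|_1$. The last bound also holds at $\gamma=0$. The interval $|\gamma|\le t\|a\|_1$ is therefore invariant, and it carries the unique equilibrium $\nu$.

On this interval $v(g_i)=|g_i|-g_i^2$ and $q=|\gamma|\,\|a\|_1$. Putting $\lambda=\int|\gamma|\,d\nu$, we obtain the stated form of $D$, and \eqref{eq:gg} gives
\[
t\,H\Sigma H=\frac{\lambda\,aa^T}{\|a\|_1},\qquad \Sigma=\frac{\lambda\,aa^T}{t\,\|a\|^4\|a\|_1}.
\]
Equation \eqref{eq:lyap} becomes $\lambda\,(2\|a\|^2-t\|a\|^4)=t\,(\|a\|_3^3-\lambda\|a\|_4^4)$, which determines $\lambda$. Finally, $\nabla^3f[w,a,a]=\|a\|^2\,w^T\nabla\|\nabla h\|^2$ for tangent vectors $w$. Substituting into \eqref{eq:gen} completes the proof.
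\end{proof}

The coefficients have nonzero limits as $t\to0$. A smaller stepsize makes changes of the weights rarer, but it does not remove their cumulative effect.

\begin{example}
Let $f(x)=\frac12(x_1x_2-c)^2$, where $c>0$ is not a product of two grid values. Consider an arc of the positive branch of $M$ on which $t\,(x_1+x_2)\max(x_1,x_2)\le1$. The resonant points are those with $x_1/x_2$ rational, so Theorem~\ref{thm:main}(ii) applies in Model~A. The conserved quantity $\chi=x_1^2-x_2^2$ is a coordinate on the branch. By Propositions~\ref{prop:cons} and~\ref{prop:one},
\[
d\chi=-\frac{x_1-x_2}{x_1+x_2}\,ds+2\sqrt{c\,\Big(1-\frac{2\lambda c}{x_1+x_2}\Big)}\;d\beta_s ,
\]
with $\beta$ a Brownian motion. The drift points toward the flattest minimizer, $x_1=x_2$. As $t\to0$ the admissible arc exhausts the branch, and the diffusion coefficient tends to $2\sqrt c$. The resulting equation has a stationary density, with respect to $d\chi$, proportional to
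\[
(x_1+x_2)^2\exp\Big(-\frac{(x_1+x_2)^2}{2c}\Big).
\]
This decays exponentially in the sharpness $x_1^2+x_2^2$. If instead the rounding errors are modeled as white noise, then $D$ is a multiple of $I$, and the drift in Proposition~\ref{prop:cons} vanishes as $t\to0$. The white noise model therefore misses the confinement.
\end{example}

\section{Scale-invariant objectives}\label{sec:scale}

Normalization layers make the loss invariant under positive scaling of the weights that feed them. Minimizers then form rays and become flatter away from the origin. Proposition~\ref{prop:cons} with $\chi=\|x\|^2$ indicates an outward drift, which refines the grid relative to the weights. We now show, for fixed $u$ and without Assumption~\ref{ass}, that this drift removes the error floor. Growth of the norm was used by Arora, Li and Lyu \cite{arora} to show that normalization tunes the effective stepsize. Here it also tunes the effective precision.

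We use exact gradients, count all iterations, and assume that there is no overflow. Since $f$ is undefined at the origin, an update that would land there is skipped.

\begin{theorem}\label{thm:scale}
Let $n\ge2$, and let $f\in C^2(\R^n\setminus\{0\})$ satisfy $f(cx)=f(x)$ for all $c>0$ and $\|\nabla^2f\|\le L$ on the unit sphere. For all $u,t>0$ and every nonzero grid point $x^{(0)}$ there is $R_1$ such that, for all $K\ge1$,
\[
\frac1K\sum_{k<K}\E\,\Big\|\nabla f\Big(\frac{x^{(k)}}{\|x^{(k)}\|}\Big)\Big\|^2\le\frac{7L}{tK}\,\E\|x^{(K)}\|^2,\qquad
\E\|x^{(K)}\|^2\le\max\big\{4R_1^2,\ 128\,u\sqrt{nLtK}\big\}.
\]
\end{theorem}

\begin{proof}
Put $G(x)=\|x\|\,\|\nabla f(x)\|=\|\nabla f(x/\|x\|)\|$. Scale invariance gives $x^T\nabla f=0$ and $\nabla^2f\,x=-\nabla f$, so $G\le L$. Along a great circle through a minimizer the second derivative of $f$ is at most $L$, so $f-f^*\le\pi^2L/2\le5L$.

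Let $\Phi(x)=\|x\|^2(f(x)-f^*-7L)$ and $\Phi(0)=0$. This function is $C^1$, it satisfies $-7L\|x\|^2\le\Phi\le0$, and for $x\neq0$
\[
\nabla^2\Phi=2(f-f^*-7L)\,I+2(x\nabla f^T+\nabla f\,x^T)+\|x\|^2\nabla^2f\preceq(-4L+2L+L)\,I .
\]
So $\Phi$ is concave. Let $\Delta$ be the rounded step at $x$. It has mean $-t\nabla f(x)$, and $\nabla\Phi^T\nabla f=G^2$. Hence $\E\,\Phi(x+\Delta)\le\Phi(x)-t\,G(x)^2$. Skipping a step to the origin preserves this inequality, because $\Phi(x)\le\Phi(0)$. Summing,
\begin{equation}\label{eq:S}
S:=t\sum_{k<K}\E\,G(x^{(k)})^2\le7L\,\E\|x^{(K)}\|^2,
\end{equation}
which is the first claim.

For the second, $v(s)\le|s|$ gives
\[
\|\Delta\|\le\frac{tL}{\|x\|}+u\sqrt n,\qquad \E\|\Delta\|^2\le\frac{t^2G^2}{\|x\|^2}+\frac{ut\sqrt n\,G}{\|x\|}.
\]
Set $R=\max\{13\sqrt{tL},\,2u\sqrt n\}$, $R_1=\|x^{(0)}\|+R+tL/u+u\sqrt n$ and $V(x)=(\|x\|-R_1)_+^3$. If $u\le\|x\|\le R$, then $V$ vanishes at the next iterate. If $\|x\|>R$, then $\|\Delta\|<R$, so the step is not skipped, and $\|\nabla^2V\|\le6\|x\|$ on the segment from $x$ to $x+\Delta$. Also $\nabla V(x)$ is parallel to $x$ and hence orthogonal to $\E\Delta$. In both cases the expected increase of $V$ is at most $3t^2G^2/R+3ut\sqrt n\,G$. By the Cauchy--Schwarz inequality,
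\[
\E\,V(x^{(K)})\le 3tS/R+3u\sqrt{ntKS}.
\]
Let $y=R_1+(\E\,V(x^{(K)}))^{1/3}$. Minkowski's inequality gives $\E\|x^{(K)}\|^2\le y^2$, so $S\le7Ly^2$ by \eqref{eq:S}. Therefore
\[
(y-R_1)^3\le\frac{21\,tL}R\,y^2+8u\sqrt{nLtK}\;y .
\]
If $y\ge2R_1$, the left side is at least $y^3/8$, and $21tL/R\le R/8\le y/16$. It follows that $y^2\le128\,u\sqrt{nLtK}$.
\end{proof}

For large $K$ the bound on the gradients is of order $u/\sqrt K$, with no constant term. Wherever \eqref{eq:pl} holds on the sphere, the squared gradient in turn controls $f-f^*$. The price is a norm of order at most $K^{1/4}$, that is, about $\frac14\log_2K$ additional integer bits. Rounding to nearest has no such guarantee, since it stops at any grid point with $t\|\nabla f\|_\infty<u/2$.

\section{Conclusion}\label{sec:concl}

We have described what GD with stochastic fixed-point rounding does after its phase of linear convergence. On the time scale $u^{-2}$ it follows a diffusion on the set of minimizers, whose covariance is determined by the Hessian, the stepsize and the law of the gradient error. The rounding thus takes part in selecting the solution. It erases the minimum-norm bias in least squares, it balances a product of two weights, and it removes the error floor for scale-invariant objectives.

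Several questions remain open. In Model~A the theorem describes the path of the iterates, but it does not bound the number of iterations in which nothing changes. In codimension above one, $D$ is characterized by \eqref{eq:D} and we have no closed form. Theorem~\ref{thm:main} gives no rate in $u$. Finally, the biased rounding of \cite{xia} is not covered, because its tangential displacement is not a martingale and Lemma~\ref{lem:abp} does not apply.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tube}]
Let $x$ be close to $M$, with $p=\Pi(x)\in\overline U$. Then $x-p$ is normal and
\[
x-t\nabla f(x)-p=(I-B(p))(x-p)+O(\|x-p\|^2).
\]
So if $\dist(x,M)$ is below a fixed threshold, every possible next iterate $x'$ of \eqref{eq:gd} satisfies
\begin{equation}\label{eq:contr}
\dist(x',M)\le(1-\tfrac12t\mu)\dist(x,M)+bu,\qquad \|x'-x\|\le2\dist(x,M)+bu .
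\end{equation}
Fix a small $\varepsilon>0$, and choose $k_0$ such that the $k_0$th exact iterate is within $\varepsilon/2$ of $p_0$. Each rounded step differs from an exact step by at most $bu$. Hence $\|x^{(k_0)}-p_0\|\le\varepsilon$ for small $u$. By induction with \eqref{eq:contr}, for $k_0\le k\le k_u$,
\[
\dist(x^{(k)},M)\le\varepsilon\,(1-\tfrac12t\mu)^{k-k_0}+\frac{2bu}{t\mu},\qquad \|x^{(k)}-p_0\|=O(\varepsilon+uk_u).
\]
The second bound keeps the iterates in the region where \eqref{eq:contr} holds. As $\varepsilon$ is arbitrary, it also gives $x^{(k_u)}\to p_0$. The first bound gives $\|r^{(k_u)}\|\le R_0$ for small $u$. This persists by \eqref{eq:contr}, since $(1-\frac12t\mu)R_0+b\le R_0$. A normalized step is either zero or a possible step of \eqref{eq:gd}, so the same applies to it.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:exp}]
Drop the index $k$ and write $B=B(p)$. Taylor expansion gives
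\begin{equation}\label{eq:g}
g=Br+\tfrac12ut\,\nabla^3f(p)[r,r]+O(u^2\|r\|^3).
\end{equation}
Since $r$ is normal and bounded, $\|g\|\ge\frac12t\mu\|r\|$ for small $u$. It follows that $\|P\theta\|=O(u)$, that $\|r\|/q$ is bounded in both models, and that $r=B^+g+O(u\|r\|^2)$. The step $\xi$ is bounded, so the next scaled gradient is $g-B\xi+O(u)$. This proves \eqref{eq:fast}.

By \eqref{eq:mom}, the left side of \eqref{eq:slow} equals
\[
-\frac uq\,\nabla\psi(x)^Tg+\frac{u^2}{2q}\Big(g^T\nabla^2\psi(x)\,g+\tr\big(C\,\nabla^2\psi(x)\big)\Big)+O(u^3).
\]
The function $\psi$ is constant along the normal fiber through $p$, which contains $x$. Hence $\nabla\psi(x)^TBr=0$ and $(Br)^T\nabla^2\psi(x)Br=0$. With \eqref{eq:g} we get
\[
\nabla\psi(x)^Tg=\tfrac12ut\,\nabla^3f(p)[\nabla\psi(p),r,r]+O(u^2\|r\|^3),\qquad g^T\nabla^2\psi(x)\,g=O(u\|r\|^3).
\]
As $\|r\|/q$ and $C/q$ are bounded, replacing $r$ by $B^+g$ and $\nabla^2\psi(x)$ by $\nabla^2\psi(p)$ costs $O(u^3)$. This proves \eqref{eq:slow}.
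\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ell}]
In Model~B, $C/q\succeq\mathrm{Cov}(\zeta)$, so consider Model~A. From $\|B-\frac12I\|\le\frac12$ we get $|B_{ij}|\le\frac12$ for $i\ne j$. Choose $\eta>0$ with $(1-\eta)^n\ge\frac12$, $\eta\sqrt n\le t\mu/4$, and $2\eta\le|B_{ij}|$ for all nonzero off-diagonal entries. Call $i$ \emph{active} at $g$ if $\dist(g_i,\Z)\ge\eta$.

On $\mathcal E_R$ the function $q$ is bounded above. So $v(g_i)/q$ is bounded below when $i$ is active, and for $z\neq0$ the probability $\kappa(g,z)$ is at least a constant times $\Pr(\SR(g)=z)$. Since $C$ is diagonal, it suffices to show that each $i$ becomes active within a bounded number of steps, with probability bounded below.

\emph{Some coordinate becomes active.} If none is active, then $\|g-z\|_\infty<\eta$ for some $z\in\Z^n$. Suppose $z\ne0$. Then $\|g\|\ge\frac12$ and $\Pr(\SR(g)=z)\ge\frac12$, and
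\[
\|g-Bz\|\le\|(I-B)g\|+\|B(g-z)\|\le\|g\|-t\mu/4 .
\]
After a bounded number of such steps, either a coordinate is active or $\|g\|_\infty<\eta$. In the second case, with probability at least $(1-\eta)^n\ge\frac12$, the next step has the form $\pm e_j$. By irreducibility some $i\ne j$ has $B_{ij}\ne0$, and this $i$ is then active.

\emph{Activity spreads along the graph of $B$.} Let $j$ be active, $i\neq j$ and $B_{ij}\ne0$. Let $z$ be a nearest integer vector to $g$, and let $z'$ differ from $z$ by rounding $g_j$ the other way. Each is the value of $\SR(g)$ with probability at least $\eta\,2^{-n}$. The $i$th components of $g-Bz$ and $g-Bz'$ differ by $|B_{ij}|\in[2\eta,\frac12]$, so $i$ is active at one of these two points. If the corresponding integer vector is zero, $i$ is active already. Otherwise $i$ becomes active in one step, with probability bounded below. As the graph is connected, any coordinate is reached in at most $n$ such steps.

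The statement about $D(\nu)$ follows by starting the chain from $\nu$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:abp}]
We may assume $S\neq\emptyset$. Let $\Lambda=[0,|S|^{1/d}]^d$. By the existence theorem for power diagrams with prescribed volumes \cite{aha}, there are numbers $h_y$, $y\in S$, such that, with $\phi(a)=\max_{y\in S}(a^Ty-h_y)$, each cell
\[
\Lambda_y=\{a\in\Lambda:\ \phi(a)=a^Ty-h_y\}
\]
has volume one. Define $\Psi(y)=\max_{a\in\Lambda}(a^Ty-\phi(a))$ on $\R^d$. This function is convex, with Lipschitz constant at most $\sqrt d\,|S|^{1/d}$. For $y\in S$ the maximum is attained at every $a\in\Lambda_y$, so these points are subgradients of $\Psi$ at $y$. A compact set of volume one has diameter at least one. Hence there are subgradients $a,a'$ at $y$ with $\|a-a'\|\ge1$, and for all $\delta\in\R^d$,
\[
\Psi(y+\delta)-\Psi(y)\ge\max\{a^T\delta,\,a'^T\delta\}=\tfrac12(a+a')^T\delta+\tfrac12|(a-a')^T\delta| .
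\]
So the conditional expectation of $\Psi(Y_{j+1})-\Psi(Y_j)$ is at least $c/2$ when $Y_j\in S$. It is always nonnegative by Jensen's inequality. Summing over $j$,
\[
\frac c2\sum_{j<J}\Pr(Y_j\in S)\le\E\,\Psi(Y_J)-\Psi(0)\le\sqrt d\,|S|^{1/d}\,\E\|Y_J\| .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weyl}]
The set $\{x:\|Px\|\le1,\ Qx\in A\}$ is compact and null in $\R^n$. Given $\varepsilon>0$, bound its indicator from above by a continuous, compactly supported $\phi$ with $\int\phi<\varepsilon$. Let $F(x)=\sum_{z\in\Z^n}\phi(z-x)$, a continuous periodic function with mean $\int\phi$. Each lattice point to be counted contributes at least the volume of the unit ball of $T$ to the integral of $F$ over $\{w\in T:\|w\|\le R+1\}$.

Every nonzero $m\in\Z^n$ has $Pm\ne0$, so the average of $e^{2\pi i\,m^Tw}$ over this ball tends to zero as $R\to\infty$. By uniform approximation with trigonometric polynomials, the average of $F$ tends to $\int\phi<\varepsilon$. As $\varepsilon$ is arbitrary, the count is $o(R^d)$.
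\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mp}]
We work in charts and remove the drift by Girsanov's theorem. We use the following standard facts about bounded, measurable, uniformly elliptic coefficients \cite[Chs.~6, 7]{sv}, \cite[Ch.~2]{krylovbook}.
\begin{itemize}
\item Solutions exist, and their conditional laws at stopping times are again solutions. They are unaffected by changes of the coefficients on null sets.
\item Uniqueness holds if $d=1$, or if the coefficient matrix is uniformly close enough to a constant.
\item If uniqueness holds in a neighborhood of each point of an open set, it holds up to the exit from that set, and the solutions form a strong Markov family.
\end{itemize}
We also use the Krylov--Safonov Harnack inequality \cite{ks}, \cite[Ch.~V]{bass}. If a bounded nonnegative function is harmonic for such a family in a ball, then on the concentric ball of half the radius its supremum is at most a constant times its infimum. The constant depends only on $d$ and the ellipticity bounds.

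Let $d\ge2$, and let $F$ be the set of points with no neighborhood of uniqueness. It is closed in $U$. By the first two facts it is contained in the countable exceptional set. If $F\ne\emptyset$, Baire's theorem gives an isolated point of $F$. Take this point as the origin, and take a ball $O$ around it whose closure contains no other point of $F$. We prove uniqueness in $O$, which is a contradiction.

Solutions stopped at $\{0\}\cup\partial O$ are unique. Fix a bounded measurable $\phi\ge0$ that vanishes near $0$. For $x\in O\setminus\{0\}$, let $h(x)>0$ be the probability of reaching $\partial O$ before $0$, and let $w(x)$ be the expected integral of $\phi(X_s)$ up to the stopping time. Both functions are harmonic in a punctured ball around $0$. For small $\rho$, let $\alpha(\rho)$ and $\beta(\rho)$ be the infimum and supremum of $w/h$ on the sphere $S_\rho$ of radius $\rho$. By the strong Markov property, $w-\alpha(\rho)h$ and $\beta(\rho)h-w$ are nonnegative for $0<\|x\|<\rho$.

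Apply the Harnack inequality to these two functions and to $h$, along the connected sphere $S_{\rho/2}$. With a constant $c_1>1$ independent of $\rho$, we obtain
\[
\beta(\tfrac\rho2)-\alpha(\rho)\le c_1\big(\alpha(\tfrac\rho2)-\alpha(\rho)\big),\qquad
\beta(\rho)-\alpha(\tfrac\rho2)\le c_1\big(\beta(\rho)-\beta(\tfrac\rho2)\big).
\]
Adding these shows that halving $\rho$ multiplies $\beta-\alpha$ by at most $(c_1-1)/(c_1+1)$. So the nested intervals $[\alpha(\rho),\beta(\rho)]$ shrink to a point $\gamma(\phi)$.

Now take any solution started at $0$, and let $\tau$ be its exit time from $O$. Record its first visit to $S_\rho$, then its first visit to $S_\rho$ after the next return to $0$, and so on until $\tau$. Let $m_\rho$ be the expected counting measure of the recorded points. Exactly one of the corresponding excursions reaches $\partial O$, and $\phi$ vanishes inside $S_\rho$. Therefore
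\[
\int h\,dm_\rho=1,\qquad \E\int_0^\tau\phi(X_s)\,ds=\int w\,dm_\rho\in[\alpha(\rho),\beta(\rho)] .
\]
The expectation thus equals $\gamma(\phi)$. For a solution started at $x\neq0$ it equals $w(x)+(1-h(x))\gamma(\phi)$. No time is spent at $0$. So, for every bounded measurable $\phi$, the quantity $\mathcal K\phi(x)=\E\int_0^\tau\phi(X_s)\,ds$ is the same for all solutions started at $x$.

The operator $\mathcal K$ is bounded in the supremum norm. For any solution started at $x$, conditioning at time $s$ shows that $\mathcal V_\lambda\phi=\E\int_0^\tau e^{-\lambda s}\phi(X_s)\,ds$ satisfies $\mathcal V_\lambda\phi=\mathcal K\phi(x)-\lambda\,\mathcal V_\lambda(\mathcal K\phi)$. For small $\lambda>0$ this gives $\mathcal V_\lambda\phi=\sum_{j\ge0}(-\lambda)^j\mathcal K^{j+1}\phi(x)$. By uniqueness of Laplace transforms, all solutions from $x$, killed at $\tau$, have the same one-time distributions. This holds for every $x$, so successive conditioning gives equality of the finite-dimensional distributions. Hence uniqueness holds in $O$, and $F$ is empty.
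\end{proof}

\end{document}
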